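# Tracking Regret of Online Sequential Greedy: A Short Multiplicative Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the tracking-regret guarantee of *Online Sequential Greedy* (OSG), the algorithm of Xu, Zhou, and Tzoumas for submodular coordination in unpredictable environments. The original proof imports a tuned regret theorem for each agent's two-layer learner and combines the resulting bounds by the Cauchy–Schwarz inequality. Ours neither imports nor derives a regret bound for an individual agent. It uses a first-order estimate of the exponential to show that, up to additive costs, each layer keeps a fixed fraction of the available reward. The same fraction serves all agents, so the inequalities add, and one parameter is chosen at the end for the whole team. The algorithm is unchanged and the explicit bound is smaller. For objectives with values in $[0,1]$, the argument also improves the dependence on the number of agents.

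## I. Introduction

Robot teams often have to act before they know what their actions are worth. Two examples are:

- *Target Tracking*: the value of a move depends on where the targets go next.
- *Area Monitoring*: the value of a viewpoint depends on where the next event occurs.

With $n$ agents and action sets $\mathcal V_1,\dots,\mathcal V_n$, such tasks lead to the problems

$$
\max_{a_{1,t}\in\mathcal V_1,\ \dots,\ a_{n,t}\in\mathcal V_n} f_t(\{a_{1,t},\dots,a_{n,t}\}),\qquad t=1,\dots,T, \tag{1}
$$

where $f_t$ is monotone and submodular. If $f_t$ is known in advance, Sequential Greedy attains half of the optimum [2]. Xu, Zhou, and Tzoumas [1, Theorem 1] showed that OSG does nearly as well when $f_t$ is revealed only afterwards. Its expected shortfall from half of the cumulative optimum is $\tilde O(\sqrt{nT(\Delta+n)})$, where $\Delta$ counts the changes in the agents' optimal actions. This paper gives a simpler proof of that theorem.

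**Related Work.** Three lines of work bear on the proof.

*a) Tracking Regret in Submodular Optimization:* The proof in [1] bounds the team's regret by the sum of the agents' regrets. It then cites Matsuoka, Ito, and Ohsaka [3, Corollary 1] for the entire analysis of the learner, and ends with Cauchy–Schwarz. The recent optimistic, distributed extension [4] also proves an agent-level regret theorem and combines the agents by Cauchy–Schwarz. Other algorithms handle bandit feedback [5] or improve the approximation ratio [6].

*b) Online Greedy Algorithms with Static Regret:* Replacing each greedy choice by a learner is the method of Streeter and Golovin [7] and of Golovin, Krause, and Streeter [8]. Like these works and [1], we start from the greedy inequality of Fisher, Nemhauser, and Wolsey [2]. Bounds that scale with the rewards, rather than with $T$, were used to sharpen static regret in [7] and by Harvey, Liaw, and Soma [9].

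*c) Exponential Weights:* Comparing one weight with the total weight, and the multiplicative guarantees that result, go back to Littlestone and Warmuth [10] and Freund and Schapire [11]. Following a weight along a switching sequence is due to Herbster and Warmuth [12]. Cesa-Bianchi, Gaillard, Lugosi, and Stoltz [13] give a compact analysis of a single fixed-share learner, including a multiplicative version for small losses.

**Contribution.** The devices above are classical. Our contribution is to keep the guarantee multiplicative through both layers of the learner and across all agents, on a common time scale, and to convert it into regret only once. The resulting proof has two properties:

- *Simplicity*: It takes about a page and relies on no result from online learning. It needs no Hoeffding lemma or other second-order estimate, no tuning for individual agents, and no Cauchy–Schwarz step (Appendix A).
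- *Strength*: It recovers [1, Theorem 1], with the explicit constant lowered from $4$ to $9/4$. A different choice of its one parameter replaces $\sqrt{nT\Delta}$ by $\sqrt{T\Delta}$ when $f_t\le 1$ (Corollary 1).

## II. Online Submodular Coordination

Our notation is as follows:

- $f(a\mid\mathcal A)\triangleq f(\mathcal A\cup\{a\})-f(\mathcal A)$ for a set function $f$;
- for a vector $u$ with positive entries, $\|u\|$ is the sum of its entries and $\bar u\triangleq u/\|u\|$.

**Agents and Actions.** Agent $i\in\{1,\dots,n\}$ has a finite, nonempty action set $\mathcal V_i$ of size $K_i$. We write $\mathcal V$ for the disjoint union of these sets, and $K\triangleq\max_i K_i$.

**Definition 1** (Admissible Objective). A function $f:2^{\mathcal V}\to\mathbb R$ is *admissible* if $f(\emptyset)=0$ and

$$
0\le f(a\mid\mathcal B)\le f(a\mid\mathcal A)\le 1\qquad\text{for all }\mathcal A\subseteq\mathcal B\subseteq\mathcal V,\ a\in\mathcal V .
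$$

That is, $f$ is normalized, non-decreasing, and submodular, and no single action is worth more than $1$.

**Problem 1** (Online Submodular Coordination [1]). Let $T\ge2$. At each step $t=1,\dots,T$, the environment fixes an admissible $f_t$, which may depend on all earlier steps. Without seeing $f_t$, the agents select $\mathcal A_t=\{a_{1,t},\dots,a_{n,t}\}$ with $a_{i,t}\in\mathcal V_i$. They then earn $f_t(\mathcal A_t)$ and observe $f_t$.

**Remark 1** (Scale and Timing). Problem 1 spells out two conditions on which the proof in [1] also relies: rewards are bounded, and $f_t$ does not depend on the random draws of step $t$ itself. The discussion in [1] is more permissive on both points, but the theorem is false without either condition (Appendix C). Any fixed bound can replace $1$ (Remark 2).

## III. The Online Sequential Greedy Algorithm

We recall the algorithm of [1] with its original parameters, starting from its subroutine.

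### A. The Fixed Share Forecaster

FSF$^\star$ has two layers. The inner layer keeps $J$ weight vectors $w^1,\dots,w^J$ over the actions, one for each time scale $2^{j-1}$. The outer layer keeps a weight vector $z$ over the time scales.

**Algorithm 1** (FSF$^\star$ [3] on the action set $\mathcal V_i$). Set

$$
J=\lceil\log_2T\rceil,\qquad \gamma=\sqrt{\frac{\ln J}{T}},\qquad \eta_j=\sqrt{\frac{\ln(K_iT)}{2^{j-1}}}\quad(j=1,\dots,J).
$$

Initialize all entries of $z_1\in\mathbb R^J$ and of $w_1^1,\dots,w_1^J\in\mathbb R^{\mathcal V_i}$ to $1$. At step $t$:

1. Output the distribution $p_t=\sum_j\bar z_t(j)\,\bar w_t^j$.
2. Receive a reward vector $r_t$, and put $g_t(j)=\langle\bar w_t^j,r_t\rangle$.
3. For all $j$ and all $a\in\mathcal V_i$, update

$$
z_{t+1}(j)=z_t(j)\,e^{\gamma g_t(j)}, \tag{2}
$$

$$
v_t^j(a)=w_t^j(a)\,e^{\eta_jr_t(a)}, \tag{3}
$$

$$
w_{t+1}^j(a)=\Big(1-\frac1T\Big)v_t^j(a)+\frac{\|v_t^j\|}{K_iT}. \tag{4}
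$$

### B. The Coordination Rule

**Algorithm 2** (OSG [1]). Every agent $i$ runs its own copy of Algorithm 1. At step $t$, it draws $a_{i,t}$ from that copy's output $p_{i,t}$, using fresh independent randomness. Once $f_t$ is revealed, it gives the copy the rewards

$$
r_{i,t}(a)=f_t\big(a\mid\{a_{1,t},\dots,a_{i-1,t}\}\big)\in[0,1],\qquad a\in\mathcal V_i. \tag{5}
$$

## IV. Performance Guarantees

### A. Tracking Regret of OSG

For each $t$, let $\mathcal O_t=\{o_{1,t},\dots,o_{n,t}\}$, with $o_{i,t}\in\mathcal V_i$, be any optimal solution of (1).

**Definition 2** ($1/2$-Approximate Tracking Regret [1]). With $U\triangleq\sum_{t=1}^Tf_t(\mathcal O_t)$ and $F\triangleq\sum_{t=1}^Tf_t(\mathcal A_t)$, the regret is

$$
\mathrm{Reg}_T\triangleq\tfrac12U-F .
$$

**Definition 3** (Total Adversarial Effect [1]). Let $\Delta_i$ be the number of $t<T$ with $o_{i,t+1}\ne o_{i,t}$, and let $\Delta\triangleq\sum_i\Delta_i$.

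**Theorem 1** (Approximation Performance). *In Problem 1, OSG satisfies*

$$
\mathbb E[\mathrm{Reg}_T]\le\frac94\,\mathbb E\sqrt{nT(\Delta+n)\ln(KT)}. \tag{6}
$$

The expectation on the right allows for environments that react to past actions, in which $\Delta$ is random. It can be dropped when the objectives and their optimal solutions are fixed in advance.

Theorem 1 contains the $\tilde O(\sqrt{nT(\Delta+n)})$ statement of [1, Theorem 1]. It also implies the explicit bound in the appendix of [1], which is

$$
4\sqrt{nT\big((\Delta+n)\log(KT)+n\log(1+\log T)\big)}.
$$

The factor $nT$ in (6) can largely be replaced by the optimal value $U$, as the next consequence of the proof shows.

**Corollary 1** (Dependence on the Optimal Value). *OSG also satisfies*

$$
\mathbb E[\mathrm{Reg}_T]\le\frac54\,\mathbb E\sqrt{U(\Delta+n)\ln(KT)}+n\sqrt{T\ln J}. \tag{7}
$$

*In particular, if every $f_t$ takes values in $[0,1]$, the expected regret is $\tilde O(\mathbb E\sqrt{T\Delta}+n\sqrt T)$.*

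### B. Comparison with the Existing Proof

The printed proof in [1] is brief because the analysis of Algorithm 1 is contained in a citation. The table compares complete arguments, with the cited bound derived in the standard way from the regret theorems for fixed share and exponential weights [13], [14].

| Task | Existing route | Appendix A |
|---|---|---|
| Use submodularity | Greedy inequality | The same inequality |
| Control an exponential update | Second-order estimate, such as Hoeffding's lemma | A bound on the slope of $e^y$ |
| Analyze the two layers | Two regret theorems | Two comparisons of a weight with its total, (11) and (12) |
| Select a learning rate | Once per agent, from $\Delta_i$ | Once for the team |
| Combine the agents | Cauchy–Schwarz on $n$ square roots | Addition |

The common time scale may be a poor choice for a particular agent. This does no harm, because at a fixed time scale the cost is linear in $\Delta_i$, so only the sum $\Delta$ matters.

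## V. Conclusion

**Summary.** The guarantee of OSG follows from the greedy inequality and from the fact that one weight cannot exceed the total, used once in each layer. Postponing the conversion to regret until the agents have been summed removes the intermediate regret theorems and gives a sharper bound.

**Future Work.** The term $n\sqrt{T\ln J}$ in (7) comes from the outer rate $\gamma$, which Algorithm 1 fixes regardless of the team's size. We have not determined whether OSG must incur a term of order $n\sqrt T$ when $f_t\le1$.

## Appendix

### A. Proof of Theorem 1

In addition to $U$ and $F$, we write:

- $R_i\triangleq\sum_tr_{i,t}(o_{i,t})$ for the total reward of agent $i$'s optimal actions;
- $G_i\triangleq\sum_t\langle p_{i,t},r_{i,t}\rangle$ for its total mean reward, and $G\triangleq\sum_iG_i$;
- $L\triangleq\ln(KT)$ and $D\triangleq\Delta+n=\sum_i(\Delta_i+1)$.

Note that $0\le U\le nT$ and $n\le D\le nT$. All inequalities below hold on every run of the algorithm.

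**Step 1: Submodularity.** Add $o_{1,t},\dots,o_{n,t}$ to $\mathcal A_t$ one at a time. Each $o_{i,t}$ joins a superset of $\{a_{1,t},\dots,a_{i-1,t}\}$, so it gains at most $r_{i,t}(o_{i,t})$. Hence $f_t(\mathcal O_t)\le f_t(\mathcal A_t\cup\mathcal O_t)\le f_t(\mathcal A_t)+\sum_ir_{i,t}(o_{i,t})$, and summing over $t$ gives

$$
U\le F+\sum_iR_i. \tag{8}
$$

Also, $f_t(\mathcal A_t)=\sum_ir_{i,t}(a_{i,t})$ by telescoping. Given the past, $f_t$, and the draws of agents $1,\dots,i-1$, the vector $r_{i,t}$ is fixed and $a_{i,t}$ has law $p_{i,t}$. Therefore $\mathbb E F=\mathbb E G$, that is,

$$
2\,\mathbb E[\mathrm{Reg}_T]=\mathbb E[U-F-G]. \tag{9}
$$

**Step 2: One weight is at most the total.** Let $\lambda\ge0$. The exponential has slope at most $e^\lambda$ on $[0,\lambda]$. So for any positive vector $u$ and any vector $x$ with entries in $[0,1]$,

$$
\sum_ku(k)e^{\lambda x(k)}\le\|u\|\big(1+\lambda e^\lambda\langle\bar u,x\rangle\big)\le\|u\|\exp\big(\lambda e^\lambda\langle\bar u,x\rangle\big). \tag{10}
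$$

Fix an index $j\le J$, the same for all agents, and put $\tau=2^{j-1}$. Consider agent $i$, omit the indices $i$ and $j$ from its weights, rate $\eta_j$, rewards, and optimal actions, and let $H=\sum_tg_t(j)$.

For the outer layer, apply (10) to the update (2) at every step. Since $\langle\bar z_t,g_t\rangle=\langle p_t,r_t\rangle$,

$$
e^{\gamma H}=z_{T+1}(j)\le\|z_{T+1}\|\le J\exp(\gamma e^\gamma G_i). \tag{11}
$$

For the inner layer, the corresponding chain is

$$
\frac{e^{\eta R_i}}{T\,(K_iT)^{\Delta_i}}\le v_T(o_T)\le\|v_T\|\le K_i\exp(\eta e^\eta H). \tag{12}
$$

The last inequality is (10) applied to (3) at every step, because (4) preserves the total: $\|w_{t+1}\|=\|v_t\|$. For the first, follow the weight of the optimal action, starting from $w_1(o_1)=1$. Update (3) multiplies it by $e^{\eta r_t(o_t)}$, and for $t<T$ update (4) gives

$$
\frac{w_{t+1}(o_{t+1})}{v_t(o_t)}\ge\begin{cases}1-1/T&\text{if }o_{t+1}=o_t,\\[2pt] 1/(K_iT)&\text{otherwise.}\end{cases}
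$$

The second case occurs $\Delta_i$ times. The factors from the first case multiply to at least $(1-1/T)^{T-1}\ge1/T$, by Bernoulli's inequality. This proves (12).

Take logarithms in (11) and (12), and use $\ln J=\gamma^2T$ and $\ln(K_iT)/\eta\le\sqrt{\tau L}$. We obtain

$$
H\le e^\gamma G_i+\gamma T,\qquad R_i\le e^\eta H+(\Delta_i+1)\sqrt{\tau L}. \tag{13}
$$

(If $\gamma=0$, then $J=1$ and $H=G_i$, so the first inequality still holds.)

**Step 3: One time scale for the team.** Put $\varepsilon=\gamma+\sqrt{L/\tau}$, which is at least $\gamma+\eta$ for every agent. Substituting (13) into (8), with all terms non-negative, gives

$$
U\le e^{\varepsilon}\big(F+G+n\gamma T+D\sqrt{\tau L}\big).
$$

Multiply by $e^{-\varepsilon}$, and use $e^{-\varepsilon}U\ge(1-\varepsilon)U$ and $\gamma U\le n\gamma T$:

$$
U-F-G\le 2n\gamma T+U\sqrt{L/\tau}+D\sqrt{\tau L}. \tag{14}
$$

This holds for all $j$ at once, so $j$ may be chosen after the run. The intervals $[2^{j-1},2^j]$, $j=1,\dots,J$, cover $[1,T]$, which contains $nT/D$. Choose $j$ with $\tau\le nT/D\le2\tau$, and let $B=\sqrt{nTDL}$. Then

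$$
n\gamma T=\sqrt{n^2T\ln J}\le B,\qquad U\sqrt{L/\tau}\le\sqrt2\,B,\qquad D\sqrt{\tau L}\le B,
$$

where the first bound uses $n\le D$ and $J\le T$, and the second uses $U\le nT$. Thus $U-F-G\le(3+\sqrt2)B\le\frac92B$, and (9) yields (6). $\blacksquare$

**Remark 2** (Other Reward Scales). Suppose single actions are worth at most $b\ge1$, and the algorithm is left unchanged. Then the slope $e^\lambda$ in (10) becomes $e^{b\lambda}$, so $\varepsilon$ becomes $b\varepsilon$, while $U\le bnT$. The same proof gives (6) with its right side multiplied by $b^2$.

### B. Proof of Corollary 1

If $U\ge D$, then $U/D\in[1,T]$. Choosing $\tau\le U/D\le2\tau$ in (14) gives

$$
U-F-G\le(1+\sqrt2)\sqrt{UDL}+2n\sqrt{T\ln J}.
$$

If $U<D$, the same bound holds because $U-F-G\le U\le\sqrt{UD}$ and $L\ge\ln2$. Now (7) follows from (9) and $1+\sqrt2\le5/2$. The final claim follows from $U\le T$. $\blacksquare$

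### C. Necessity of the Conditions in Remark 1

Both examples have a single agent.

*Scale.* Take three actions, one of them called $o$. Let $f_1(\mathcal S)=M$ if $o\in\mathcal S$ and $f_1(\mathcal S)=0$ otherwise, and let $f_t=0$ for $t\ge2$. Action $o$ is always optimal, so we may take $\Delta=0$. The first draw is uniform, so the expected regret is $M/2-M/3=M/6$, which is unbounded in $M$.

*Timing.* Take $T+1$ actions, and let the environment set $f_t(\mathcal S)=|\mathcal S\setminus\{a_{1,t}\}|$ after seeing $a_{1,t}$. This function is admissible, and the agent earns $0$. Some action is never played, and it is optimal at every step, with value $1$. With this choice of optimum, $\Delta=0$ and the regret is $T/2$, whereas the claimed bound is $\tilde O(\sqrt T)$.
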